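# Tight sample and query bounds for clustering selection in de-duplication

Claude

*Autonomous unpublished manuscript*

***Abstract*—In restricted correlation clustering (RCC), an algorithm selects a clustering of $n$ records from a class $\mathcal F$ by asking an expert whether pairs of records are duplicates. Kushagra, Saxena, Ilyas and Ben-David proved that, for an $(\alpha,\beta)$-informative metric, $O(\text{VC-Dim}(\mathcal F)/\epsilon^2)$ labelled pairs give excess loss about $3\alpha+\epsilon$. We improve both parts of this theorem. For every class, we reduce the excess loss to $\mu\alpha+\epsilon$, where $\mu\le1$ is the weight of missed duplicates, and we show that $\mu\alpha$ is optimal. We then treat the main application of RCC, the prunings of $s$ hierarchical clusterings. Here the VC dimension can be $n/2$ already for one tree. Nevertheless, we prove that the sample complexity is $\Theta((\log s+\log\log\frac1\epsilon)/\epsilon^2)$, independently of $n$. Adaptive queries remove the iterated logarithm, and the query complexity is $\Theta(\log(2s)/(\beta\epsilon^2))$.**

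***Index Terms*—De-duplication, correlation clustering, same-cluster queries, hierarchical clustering, sample complexity**

## I. Introduction

A database that has been assembled from several sources usually describes some entities more than once. Removing these duplicates amounts to clustering the records by entity. In practice one runs several clustering algorithms and then has to choose among their outputs. A hierarchical algorithm adds a further choice, namely where to cut each branch of its tree.

Restricted correlation clustering [1], [2] models this choice. The algorithm is given a class $\mathcal F$ of clusterings and a metric under which most duplicates are close. It may ask an expert about individual pairs. The loss of a clustering is $\mu$ times the fraction of duplicate pairs it separates, plus $1-\mu$ times the fraction of other pairs it joins.

The main theorem of [2] (Thm. 11 there) uses $O((\text{VC-Dim}(\mathcal F)+\log\frac1\delta)/\epsilon^2)$ sampled pairs, where $\delta$ is the failure probability. Its output has loss within $3\alpha+\epsilon$ of the best in $\mathcal F$, plus two error terms caused by hashing. Here $\alpha$ bounds the fraction of duplicate pairs that are far apart. Each sampled duplicate costs about $1/\beta$ queries. We improve this theorem in three ways.

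Firstly, we obtain excess loss $\mu\alpha+\epsilon$ for every class (Thm. 12). No algorithm whose number of queries is independent of $n$ can improve the term $\mu\alpha$ (Thm. 14).

Secondly, we replace the VC dimension by a *coarse dimension* $D$, which is never larger and can be smaller by an unbounded factor. We also allow $\mathcal F$ to contain all prunings of $s$ trees, which need not be counted in $D$. Then
$$O\Big(\frac{D+\log((s+2)/\delta)+\log\log(1/\epsilon)}{\epsilon^2}\Big)$$
samples suffice, and the last term is absent when $s=0$ (Thm. 12). For a single balanced tree, the theorem of [2] asks for order $n/\epsilon^2$ samples.

Thirdly, we give an adaptive algorithm that makes $O((D+\log\frac{s+2}\delta)/(\beta\epsilon^2))$ queries (Thm. 13). Both bounds are optimal in the worst case, up to constant factors (Thm. 15). In particular, the iterated logarithm is necessary for every algorithm that fixes its queries in advance.

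### A. Related Work

Same-cluster queries were introduced by [3]. The RCC problem and its analysis through VC dimension are due to [1], and [2] added the hashing-based sampler that we use. To our knowledge, these are the best earlier guarantees for RCC. For $s$ trees, [2] quotes from [1] a VC bound that depends only on $s$. Section III-A shows that no such bound holds for the class of all prunings, viewed as functions on pairs.

The closest work on trees is that of Vitale, Rajagopalan and Gentile [4], which was extended to several trees in [5]. They characterize the cost of recovering a target that is itself a pruning, and they give agnostic bounds for the unweighted pair loss. Our loss behaves differently. If all pairs have equal weight and duplicates are rare, then the all-singletons clustering is already nearly optimal. In RCC, weight $\mu$ is carried by an unknown set that may contain only $O(n)$ pairs.

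Median elimination [6] removes a logarithmic factor from best-arm selection by adaptivity. Related results hold for matroids [7] and for combinatorial semi-bandits [8]. These results motivated Thm. 13, whose accounting is in the style of online primal-dual algorithms [9].

We also borrow several standard ideas. Lemma 6 is the greedy construction for polymatroids [10]. Lemma 10 uses the division into geometric scales familiar from iterated logarithm inequalities [11]. Comparing empirical and true excess loss up to a constant factor follows [12]. Our lower bounds use Assouad's method and change of measure [15].

## II. Preliminaries

Let $X$ be a set of $n\ge3$ records. For $A\subseteq X$, let $A^{[2]}$ be the set of unordered pairs in $A$, and let $p(A)=|A|/n$. Let $U$ be the uniform distribution on $X^{[2]}$. For $|A|\ge2$,
$$p(A)^2/2\le U(A^{[2]})\le p(A)^2. \tag{1}$$

We identify a clustering with the set of pairs that it joins, and VC dimension refers to these sets. The unknown target clustering is $C^*$. Its pairs are *positive*, the other pairs are *negative*, and we assume that both kinds exist. A query reveals whether a given pair is positive.

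**Definition 1** (Normalized correlation loss [1])**.** *Let $P^+$ and $P^-$ be uniform on the positive and on the negative pairs. For $\mu\in[0,1]$,*
$$L(C)=\mu\,(1-P^+(C))+(1-\mu)\,P^-(C).$$

**Definition 2** (Informative metric [1])**.** *Let $K$ be the set of pairs at distance at most a given threshold $\lambda$. The metric is $(\alpha,\beta)$-informative if $P^+(K)\ge1-\alpha$ and $|K\cap C^*|\ge\beta|K|$.*

The algorithm knows $\mu$, $\lambda$, $\alpha<1$ and $\beta>0$. As in [2], the data are skewed towards negative pairs. We only need $U(C^*)\le1/2$, which gives $P^-\le2U$.

**Definition 3** (Tree and pruning)**.** *A tree is a family of nonempty subsets of $X$, called nodes, that contains $X$ and all singletons, and in which any two nodes are nested or disjoint. A pruning is a partition of $X$ into nodes.*

Let $\mathrm{lca}(z)$ be the smallest node containing the pair $z$. A pruning contains $z$ if and only if it contains all of $\mathrm{lca}(z)^{[2]}$. As sets of pairs, the prunings of a tree are closed under union and intersection.

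Throughout, $\epsilon,\delta\in(0,1)$ and $\eta=\epsilon/3000$. We have not optimized absolute constants.

## III. Restricted Correlation Clustering (RCC)

**Definition 4** (RCC [1])**.** *Given $X$, the metric, a class $\mathcal F$ and query access to $C^*$, find $\hat C\in\mathcal F$ with small excess loss $L(\hat C)-\min_{C\in\mathcal F}L(C)$.*

We let $\mathcal F$ be the union of an arbitrary class $\mathcal F_0$ and all prunings of trees $T_1,\dots,T_s$. Every class has this form with $s=0$.

**Definition 5** (Coarse dimension)**.** *A subclass $\mathcal G_0\subseteq\mathcal F_0$ is an $\eta$-cover if for every $C\in\mathcal F_0$ there is $C'\in\mathcal G_0$ with $C\subseteq C'$ and $U(C'\setminus C)\le\eta$. The coarse dimension $D$ is the least VC dimension of an $\eta$-cover. We put $D=0$ if $\mathcal F_0$ is empty.*

A class covers itself, so $D\le\text{VC-Dim}(\mathcal F_0)$. We fix a cover $\mathcal G_0$ of dimension $D$.

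### A. Relation to practical applications

Suppose a linkage algorithm outputs a complete binary tree. Its prunings can join any subset of the $n/2$ pairs of sibling leaves. Hence they have VC dimension at least $n/2$, and a bound through VC dimension grows with the database.

As a second example, sort the records by a key, as in [13], and let $\mathcal F_0$ contain all partitions into intervals. This class has VC dimension $n-1$. Given such a partition, merge adjacent intervals for as long as some merged interval would have at most $\eta n$ records. This adds pairs of $U$-measure at most $\eta$ and leaves at most $2/\eta$ cuts. Partitions with that many cuts induce at most $(2r+1)^{2/\eta}$ patterns on $r$ pairs. Thus $D=O(\eta^{-1}\log\eta^{-1})$.

### B. Solution strategy

Fix a tree. Call a node $A$ *heavy* if $p(A)>\eta$ and $|A|\ge2$, and *light* otherwise. The maximal light nodes form a pruning $B$, and $U(B)\le\eta$ by (1). A pruning is *coarse* if it contains $B$. The map $C\mapsto C\cup B$ shows that the coarse prunings are an $\eta$-cover of all prunings. Their VC dimension can still be of order $1/\eta$, so uniform convergence would ask for $1/\epsilon^3$ samples.

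To do better, we group the heavy nodes by size. A heavy node has *scale* $2^{-j}$ if $2^{-j-1}<p(A)\le2^{-j}$. There are at most $J=\lceil\log_2(1/\eta)\rceil$ scales. A node cannot contain two disjoint nodes of its own scale. So the heavy nodes of scale $2^{-j}$ form fewer than $2^{j+1}$ chains with disjoint top nodes. We call these chains *segments*. There are at most $4/\eta$ segments, and each record lies in the top nodes of at most $J$ of them.

For a segment $\sigma$, let $p_\sigma$ be its scale and let $Z_\sigma=\{z:\mathrm{lca}(z)\in\sigma\}$. The sets $Z_\sigma$ partition the complement of $B$. The *upper parts* of $\sigma$ are $Z_\sigma$ and the sets $Z_\sigma\setminus A^{[2]}$ for $A\in\sigma$. They form a chain. The complement $C^c$ of a coarse pruning is a union of upper parts, one from each segment.

The difficulty is that positive pairs can be concentrated in very small nodes. We therefore split their measure in two. The first part is small on small nodes, and we estimate it additively. The second part affects the excess loss only through the pairs that a pruning misses, so a constant-factor estimate is enough.

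**Lemma 6.** *Let $\nu,\omega$ be nonnegative measures on pairs, and fix a tree. There are nonnegative measures with $\nu=\nu'+\nu''$ such that $\nu'(A^{[2]})\le\omega(A^{[2]})$ for every node $A$, and*
$$\nu''(X^{[2]})=\max_{C\text{ a pruning}}\big(\nu(C)-\omega(C)\big).$$

The proofs of all lemmas are in Appendix B.

## IV. Sampling for Restricted Correlation Clustering

### A. Sampling positive pairs

We use the two samplers of [2]. Procedure $\mathcal P_0$ queries uniform pairs until one is negative. Procedure $\mathcal P_1$ first builds hash tables, which determine a set $Q$ of colliding pairs. It then queries independent uniform pairs of $K\cap Q$ until one is positive ([2], proof of Thm. 8, steps S.1–S.4). Given $Q$, its output distribution $P$ is uniform on $K\cap Q\cap C^*$.

We require each pair of $K$ to lie in $Q$ with probability at least $1-\eta\delta/8$. Any scheme that achieves probability $1/2$ meets this requirement after $O(\log\frac2{\epsilon\delta})$ independent repetitions. Hence pre-processing that is linear in $n$ remains linear. For a metric without a hashing scheme, take $Q=X^{[2]}$.

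Define the measures and the *score*
$$\nu_+=\mu(1-\alpha)P,\qquad \nu_-=(1-\mu)P^-,\qquad f=\nu_+-\nu_-.$$
The discount $1-\alpha$ is what gives the optimal dependence on $\alpha$.

**Lemma 7.** *With probability at least $1-\delta/8$ over $Q$, each query of $\mathcal P_1$ is positive with probability at least $\beta/2$, and all clusterings $C,C'$ satisfy*
$$L(C)-L(C')\le f(C')-f(C)+\mu\alpha+2\eta.$$

### B. Estimating measures on a tree

We use Poisson sample sizes, which make the counts of different pairs independent.

**Definition 8** (Measurement)**.** *Let $\nu(z)=r(z)w(z)$ with $r,w\ge0$. A measurement of $\nu$ with weights $w$ is the random measure $\hat\nu(S)=\sum_{z\in S}w(z)N_z$, where the $N_z\sim\mathrm{Poisson}(r(z))$ are independent. It has precision $m$ if all weights are at most $1/m$.*

If $\nu=\nu'+\nu''$, then splitting the weights proportionally gives $\hat\nu=\hat\nu'+\hat\nu''$. Both terms are measurements of the same precision.

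**Lemma 9.** *Let $\mathcal S$ be a chain of sets of pairs, and let $\theta>0$ satisfy $\theta w\le1$ on their union. Put*
$$\Delta=\max_{S\in\mathcal S\cup\{\emptyset\}}\Big(|\hat\nu(S)-\nu(S)|-\theta\sum_{z\in S}w(z)\nu(z)\Big).$$
*Then $\mathbf P[\Delta>t]\le2e^{-\theta t}$ for all $t\ge0$, and $\mathbf E\,e^{\theta\Delta/2}\le3$.*

For the rest of this section, $\hat\nu$ has precision $m$ and $k:=m\eta^2\ge36$. For a fixed set with $\nu(S)\le1$, the choice $\theta=m\eta$ gives
$$\mathbf P\big[|\hat\nu(S)-\nu(S)|>2\eta\big]\le2e^{-k}. \tag{2}$$

**Lemma 10.** *Suppose $\nu(A^{[2]})\le2p(A)^2$ for every node $A$. With probability at least $1-5Je^{-k/2}$, every pruning $C$ satisfies $|\hat\nu(C)-\nu(C)|\le10\eta$.*

**Lemma 11.** *Let $\nu$ be arbitrary. For each segment $\sigma$, fix a chain of subsets of $Z_\sigma$. With probability at least $1-e^{-k/8}$, every union $S$ of at most one member of each chain satisfies $|\hat\nu(S)-\nu(S)|\le\nu(S)/2+\eta$.*

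## V. Sample and query complexity of RCC

Let $\mathcal G\subseteq\mathcal F$ consist of $\mathcal G_0$ and the coarse prunings of $T_1,\dots,T_s$.

> **Algorithm 1:** Discounted selection
>
> **Input:** $X$, the metric, $\mathcal G$, the oracle and a parameter $m$.
> **Output:** $\hat C\in\mathcal F$.
>
> 1. Draw independent $m_+,m_-\sim\mathrm{Poisson}(m)$.
> 2. Draw multisets $S_+$ and $S_-$ of these sizes with $\mathcal P_1$ and $\mathcal P_0$.
> 3. Return a maximizer over $\mathcal G$ of
> $$\hat f(C)=\frac{\mu(1-\alpha)|S_+\cap C|-(1-\mu)|S_-\cap C|}{m}.$$

For each tree, Step 3 is one bottom-up pass. Every heavy node compares its own score with the sum of the best scores of its children.

Let $\Lambda=\log\log(16/\epsilon)$ if $s\ge1$, and let $\Lambda=0$ if $s=0$.

**Theorem 12** (Sample complexity)**.** *There is an absolute constant $a$ with the following property. Let the metric be $(\alpha,\beta)$-informative, and let*
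$$m\ge a\,\frac{D+\log((s+2)/\delta)+\Lambda}{\epsilon^2}.$$
*With probability at least $1-\delta$, Alg. 1 draws at most $2m$ pairs of each kind, makes $O(m/\beta)$ queries, and returns $\hat C$ with*
$$L(\hat C)\le\min_{C\in\mathcal F}L(C)+\mu\alpha+\epsilon.$$
*The queries can be chosen before any answer is seen.*

*Proof.* Condition on a set $Q$ for which Lemma 7 holds. Then $\hat f=\hat\nu_+-\hat\nu_-$, where $\hat\nu_\pm$ are measurements of precision $m$. Let $f^*=\max_{\mathcal F}f$. We show that with high probability
$$\hat f(C)\le\frac{f^*+f(C)}2+23\eta\qquad\text{for all }C\in\mathcal G. \tag{3}$$

First consider $\mathcal G_0$. By (2), $|m_\pm/m-1|\le2\eta$ except with probability $4e^{-k}$. Given such sizes, Thm. 16 shows that both samples estimate the probabilities of all members of $\mathcal G_0$ within $\eta$, except with probability $\delta/8$. Then $|\hat f-f|\le3\eta$ on $\mathcal G_0$, which gives (3) there.

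Next fix a tree, and let $f_T\le f^*$ be the best score of its prunings. Apply Lemma 6 with $\nu=\nu_+$ and $\omega=\nu_-$. Then $\nu''(X^{[2]})=f_T$, and every pruning satisfies
$$f_T-f(C)=\big[\nu_-(C)-\nu'(C)\big]+\nu''(C^c). \tag{4}$$
Both terms on the right are nonnegative.

Since $\nu'(A^{[2]})\le\nu_-(A^{[2]})\le2p(A)^2$, Lemma 10 applies to both $\nu'$ and $\nu_-$. To $\nu''$ we apply (2) with $S=X^{[2]}$, and Lemma 11 with the chains of upper parts. For every coarse pruning, these bounds give
$$\begin{aligned}
\hat f(C)&=\hat\nu'(C)-\hat\nu_-(C)+\hat\nu''(X^{[2]})-\hat\nu''(C^c)\\
&\le f_T-\big[\nu_-(C)-\nu'(C)\big]-\tfrac12\nu''(C^c)+23\eta\\
&\le f_T-\tfrac12\big(f_T-f(C)\big)+23\eta,
\end{aligned}$$
where the last step uses (4). This proves (3).

The class $\mathcal G$ is an $\eta$-cover of $\mathcal F$, and $\nu_-\le2U$. So some $C^\circ\in\mathcal G$, independent of the sample, has $f(C^\circ)\ge f^*-2\eta$. Applying (2) to $\nu_+$ and $\nu_-$ gives $\hat f(\hat C)\ge\hat f(C^\circ)\ge f^*-6\eta$. Combining this with (3),
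$$f(\hat C)\ge f^*-58\eta. \tag{5}$$
By Lemma 7, the excess loss is at most $\mu\alpha+60\eta\le\mu\alpha+\epsilon$.

The events used above fail with total probability at most $\delta/4+O((sJ+1)e^{-k/8})$. This is at most $\delta/2$ for large $a$, because $\log J=O(\Lambda)$ when $s\ge1$.

Finally, the queries of each sampler are independent draws from a fixed distribution, and each succeeds with probability at least $\beta/2$. By the Chernoff bound, lists of $O(m/\beta)$ draws made in advance contain $2m$ successes each, except with probability $\delta/2$. □

If $s=0$ and we take $\mathcal G_0=\mathcal F_0$, the proof uses skewness only to count queries. Thus the loss and sample bounds hold, with the VC dimension in place of $D$, for any amount of skew. If $\alpha$ is unknown, omitting the discount gives $2\mu\alpha+\epsilon$ by the same proof.

The term $\Lambda$ comes from a maximum over the $J$ segments above a record. An adaptive algorithm can avoid it. It limits how much it relies on a segment until it has measured that segment again more precisely.

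**Theorem 13** (Query complexity)**.** *Let the metric be $(\alpha,\beta)$-informative. There is an adaptive algorithm that, with probability at least $1-\delta$, makes*
$$O\Big(\frac{D+\log((s+2)/\delta)}{\beta\epsilon^2}\Big)$$
*queries and returns $\hat C\in\mathcal F$ with excess loss at most $\mu\alpha+\epsilon$.*

The algorithm and its proof are in Appendix A. It lists the set $K$ and solves linear programs, so we do not claim linear pre-processing for it.

## VI. Lower bounds

The following bounds hold for randomized algorithms with unlimited computation. Their proofs are in Appendix B.

**Theorem 14.** *Let $\mu\in[0,1]$, $\alpha\in(0,1)$, and let $h\ge1/\alpha$ be an integer. There is an input with $n\le4h$ and $|\mathcal F|=2$ with the following property. For every algorithm making at most $\lfloor\alpha h\rfloor/3$ queries, there is a target for which the metric is $(\alpha,1)$-informative and the excess loss is at least $\mu(\alpha-1/h)$ with probability at least $1/3$.*

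**Theorem 15.** *There are absolute constants $c,\epsilon_0>0$ with the following property. Let $\mu=1/2$, $\alpha=0$, $\beta\le1/8$, $\delta\le1/16$, $\epsilon\le\epsilon_0$ and $D\ge1$. Suppose an algorithm has excess loss at most $\epsilon$ with probability at least $1-\delta$ on all $(0,\beta)$-informative instances with $\text{VC-Dim}(\mathcal F_0)\le D$ and at most $s$ binary trees. Put $D'=D+\log((s+2)/\delta)$.*

*(a) If it makes at most $q$ queries, then $q\ge cD'/(\beta\epsilon^2)$.*

*(b) If these queries are non-adaptive, then $q\ge c(D'+\Lambda)/(\beta\epsilon^2)$.*

*(c) If its only access to $C^*$ is $m$ independent draws from each of $P^+$ and $P^-$, then $m\ge c(D'+\Lambda)/\epsilon^2$.*

The term $\Lambda$ is forced already by the prunings of one complete binary tree.

## VII. Conclusion

We showed that $\mu\alpha$ is the exact price of an imperfect metric in RCC when the number of queries does not grow with the data. We also showed that a near-optimal pruning of given trees can be selected from a number of labels independent of the number of records, although the VC dimension can be linear. The worst-case sample and query complexities are now determined up to constant factors. Adaptivity removes exactly the term $\log\log(1/\epsilon)$. We leave open whether the adaptive bound can be achieved with linear pre-processing.

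## APPENDIX

### A. Adaptive querying

We prove Thm. 13. The case $s=0$ follows from Thm. 12, so let $s\ge1$. Take $Q=X^{[2]}$, $k=a\log(2s/\delta)$ and $m=k/\eta^2$, where $a$ is a large constant. Steps 2–4 produce a short list of prunings for every tree. For the loss bound, we need them to succeed only on one tree that contains a best-scoring pruning.

**Step 1: measurements with chosen weights.** Let $M_+=|K\cap C^*|$, and let $M_-$ be the number of negative pairs. Query $O(\log(2/\delta)/(\beta\eta^2))$ uniform pairs from each of $K$ and $X^{[2]}$. By the Chernoff bound, this gives estimates with $|M_\pm/\hat M_\pm-1|\le\eta$, except with probability $\delta/8$. Condition on such estimates. Until Step 5, rescale the two measures to
$$\nu_+(z)=\frac{\mu(1-\alpha)\mathbf 1[z\in K\cap C^*]}{\hat M_+},\qquad \nu_-(z)=\frac{(1-\mu)\mathbf 1[z\notin C^*]}{\hat M_-}.$$
This changes every score by at most $\eta$, and now $\nu_-\le4U$.

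We can measure both on any set $S$ with any positive weights $w$. For each $z\in S$, draw two Poisson counts with means
$$\frac{\mu(1-\alpha)\mathbf 1[z\in K]}{\hat M_+w(z)}\qquad\text{and}\qquad\frac{1-\mu}{\hat M_-w(z)}.$$
Query $z$ if either count is nonzero. Keep only the first count if $z$ is positive, and only the second otherwise.

Let $\rho(z)=\mathbf 1[z\in K]/\hat M_++1/\hat M_-$. The number of queries is dominated by a Poisson variable with mean $\sum_{z\in S}\rho(z)/w(z)$, which we call the *cost*. Note that $\Gamma:=\sum_z\rho(z)$ lies between $1$ and $4/\beta$. A *plain* measurement has $w=1/m$ on all pairs and costs $m\Gamma$.

**Step 2: joining the dense nodes.** Take a plain measurement, shared by all trees. Let $C_0$ maximize $\hat\nu_+(C)-6U(C)$ over the coarse prunings of the tree. Let $C_T$ maximize $f$ over them. We claim that, except with probability $2e^{-k/8}$,
$$f(C_T\cup C_0)\ge f(C_T)-\eta, \tag{6}$$
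$$\nu_+(C\setminus C_0)\le96\,U(C)+2\eta\quad\text{for every pruning }C. \tag{7}$$

For (6), let $S=C_0\setminus C_T$. Comparing $C_0$ with $C_0\cap C_T$ gives $\hat\nu_+(S)\ge6U(S)$. Apply Lemma 11 with the chains $\{(A^{[2]}\cap Z_\sigma)\setminus C_T:A\in\sigma\}$, which do not depend on the measurement. It gives $\hat\nu_+(S)\le\frac32\nu_+(S)+\eta$. Hence $\nu_+(S)\ge4U(S)-\eta\ge\nu_-(S)-\eta$, which is (6).

For (7), replace each heavy cluster of $C$ by the top node of its segment. Let $C'$ be the set of pairs inside these top nodes. Each replacement at most doubles $p$, so $U(C')\le8U(C)$ by (1). The pairs of light clusters lie in $B\subseteq C_0$, so $C\setminus C_0\subseteq C'\setminus C_0$. Comparing $C_0$ with the coarse pruning $C_0\cup C'$ gives $\hat\nu_+(C'\setminus C_0)\le48U(C)$. Each $Z_\sigma$ is either contained in $C'$ or disjoint from it, so $C'\setminus C_0$ is a union of upper parts. Lemma 11 now gives $\nu_+(C'\setminus C_0)\le2\hat\nu_+(C'\setminus C_0)+2\eta$, which proves (7).

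Condition on a $C_0$ satisfying (6) and (7). Apply Lemma 6 with $\omega=96U$ to the restriction of $\nu_+$ to $C_0^c$. This writes the restriction as $\nu'+\nu''$, where
$$\nu''(X^{[2]})\le2\eta,\qquad(\nu'+\nu_-)(A^{[2]})\le100\,p(A)^2\quad\text{for every node }A. \tag{8}$$

**Step 3: estimates at increasing precision.** For heavy $A$, put $y_A=f(A^{[2]}\setminus C_0)$. Let $\Pi$ be the convex hull of the indicator vectors of families of disjoint heavy nodes, including the empty family. Write $y(x)=\sum_Ax_Ay_A$ and $x_\sigma=\sum_{A\in\sigma}x_A$. Every $x\in\Pi$ satisfies
$$\sum_Ax_Ap(A)\le1,\qquad\sum_\sigma x_\sigma p_\sigma\le2,\qquad\sum_Ax_A\nu''(A^{[2]})\le2\eta. \tag{9}$$
For a vertex $x$, adding the pairs of its nodes to $C_0$ gives a pruning of score $f(C_0)+y(x)$. Every pruning that contains $C_0$ arises in this way. Let $x^*$ be a vertex maximizing $y$.

Write $p(z)=p(\mathrm{lca}(z))$. For each segment $\sigma$ and each *level* $\ell\ge0$, we define estimates $Y_{A,\ell}$ of $y_A$ for $A\in\sigma$. Level $0$ uses a second plain measurement, shared by all trees. Each level $\ell\ge1$ uses a fresh measurement of $\mathrm{top}(\sigma)^{[2]}\setminus C_0$ with weights
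$$w(z)=\frac1{2^\ell m}\sqrt{\frac{p_\sigma}{p(z)}}.$$
Its cost is at most $2^\ell m\Gamma c_\sigma$, where
$$c_\sigma=\sum_{z\in\mathrm{top}(\sigma)^{[2]}}\frac{\rho(z)}\Gamma\sqrt{\frac{p(z)}{p_\sigma}}>0.$$
A pair $z$ lies in at most one top node of each scale, and only for scales at least $p(z)$. Therefore $\sum_\sigma c_\sigma\le\sum_{i\ge0}2^{-i/2}<4$. In the analysis we regard all levels as drawn in advance. The algorithm pays only for the levels that it uses.

Apply Lemma 9 to each of $\nu_+$ and $\nu_-$, with the chain $\{A^{[2]}\setminus C_0:A\in\sigma\}$ and $\theta=2^\ell m\eta/p_\sigma$. Pairs outside $C_0$ have $p(z)>\eta$. So at every level, including level $0$,
$$\theta w(z)\le\eta/\sqrt{p_\sigma p(z)}\le1.$$
The pairs of $A$ with $2^{-i-1}p_\sigma<p(z)\le2^{-i}p_\sigma$ lie in disjoint subnodes $A'$ with $p(A')\le2^{-i}p_\sigma$. By (8), their $(\nu'+\nu_-)$-measure is at most $100\,p(A)\,2^{-i}p_\sigma$. Summing over $i$,
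$$\sum_{z\in A^{[2]}\setminus C_0}\theta w(z)(\nu_++\nu_-)(z)\le\nu''(A^{[2]})+100\sqrt2\,\eta\,p(A)\sum_{i\ge0}2^{-i/2}\le\nu''(A^{[2]})+500\,\eta\,p(A).$$

Let $\Delta_\pm$ be the two variables given by Lemma 9, and set $R_{\sigma,\ell}=\sum_\pm\max(\Delta_\pm-\eta p_\sigma,0)$. Since $p_\sigma\le2p(A)$,
$$|Y_{A,\ell}-y_A|\le\nu''(A^{[2]})+504\,\eta\,p(A)+R_{\sigma,\ell}. \tag{10}$$
Integrating the tail bound gives $\mathbf E R_{\sigma,\ell}\le4e^{-2^\ell k}/\theta\le\eta p_\sigma e^{-2^\ell k}$.

Define the *caps* $u_{\sigma,\ell}=s4^\ell c_\sigma/p_\sigma$. Then
$$\mathbf E\sum_{\sigma,\ell}(u_{\sigma,\ell}+x^*_\sigma)R_{\sigma,\ell}\le\eta\sum_{\ell\ge0}(4s\cdot4^\ell+2)e^{-2^\ell k}\le7s\eta e^{-k}.$$
By Markov's inequality, the sum on the left is at most $\eta$, except with probability $7se^{-k}$.

Given levels $(\ell_\sigma)$, write $Y(x)=\sum_\sigma\sum_{A\in\sigma}x_AY_{A,\ell_\sigma}$. On the event just described, (9) and (10) give, simultaneously for all choices of levels,
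$$|Y(x)-y(x)|\le507\eta\quad\text{for }x=x^*\text{ and for every }x\in\Pi\text{ with all }x_\sigma\le u_{\sigma,\ell_\sigma}. \tag{11}$$

**Step 4: choosing the levels.**

> **Algorithm 2:** Adaptive refinement for one tree
>
> Give each segment level $\ell_\sigma=0$ and an empty account. Repeat the following round.
>
> 1. Maximize $Y(x)$ over $x\in\Pi$ subject to $x_\sigma\le u_{\sigma,\ell_\sigma}$ for all $\sigma$. Record the solution $x$ and its value. Let $\xi_\sigma\ge0$ be optimal dual multipliers for the caps. Stop if they are all zero.
> 2. Credit each account $\sigma$ at rate $\xi_\sigma$ until some account holds $p_\sigma2^{-\ell_\sigma}$. This may take zero time. Choose one such $\sigma$, empty its account, and incur the charge $s2^{\ell_\sigma}c_\sigma$.
> 3. Stop if the total charge exceeds $4$. Otherwise increase $\ell_\sigma$ by one and take the corresponding measurement.
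>
> Return the recorded solution with the largest recorded value.

Every charge is at least $\min_\sigma c_\sigma>0$, so the algorithm terminates. Each measurement costs at most $2m\Gamma/s$ times its charge. The total cost for one tree is therefore at most $8m\Gamma/s$.

We claim that $Y(x)\ge Y(x^*)$ in some round, where both sides use the estimates of that round. Suppose not. By linear programming duality, $x$ maximizes $Y(x)-\sum_\sigma\xi_\sigma x_\sigma$ over all of $\Pi$, and $\xi_\sigma>0$ only if $x_\sigma=u_{\sigma,\ell_\sigma}$. So every round satisfies
$$\sum_\sigma\xi_\sigma x_\sigma<\sum_\sigma\xi_\sigma x^*_\sigma. \tag{12}$$
In particular $\xi$ is never zero, and the algorithm stops with total charge above $4$.

Multiply each side of (12) by the duration of the round, and sum over the rounds. An account that is emptied at level $\ell$ received credit $p_\sigma2^{-\ell}$ while $x_\sigma=u_{\sigma,\ell}$. It thus contributes $u_{\sigma,\ell}p_\sigma2^{-\ell}=s2^\ell c_\sigma$ to the left sum, and this equals its charge. Hence the left sum exceeds $4$. On the other hand, account $\sigma$ receives at most $\sum_\ell p_\sigma2^{-\ell}=2p_\sigma$ in total. By (9), the right sum is at most $2\sum_\sigma x_\sigma^*p_\sigma\le4$. This contradiction proves the claim.

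By the claim and (11), the returned point satisfies $y(x)\ge y(x^*)-1014\eta$. Write it as a convex combination of vertices, and draw $\lceil\log_2(8/\delta)\rceil$ independent vertices from this distribution. Every vertex $v$ has $y(x^*)-y(v)\ge0$. By Markov's inequality, some drawn vertex has $y(x^*)-y(v)\le2028\eta$, except with probability $\delta/8$. Add the corresponding prunings to a list $\mathcal L$.

**Step 5: final selection.** Return to the original score $f$. We lost at most $2\eta$ by rescaling, $4\eta$ by restricting to coarse prunings, $\eta$ in (6), and $2028\eta$ in Step 4. Hence $\mathcal G_0\cup\mathcal L$ contains a clustering of score at least $f^*-2035\eta$.

By Sauer's lemma, this class has VC dimension $O(D+\log((s+2)/\delta))$. Run Alg. 1 on it, with no trees and with confidence parameter $\delta/8$. By (5) and Lemma 7, the excess loss over $\mathcal F$ is at most $\mu\alpha+2095\eta\le\mu\alpha+\epsilon$.

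Steps 2–4 have total cost at most $2m\Gamma+s\cdot8m\Gamma/s=10m\Gamma$. Each measurement is selected before its counts are revealed. So the number of queries in these steps is stochastically dominated by $\mathrm{Poisson}(10m\Gamma)$, and is at most $20m\Gamma$ except with probability $\delta/8$. Adding Steps 1 and 5 gives the stated query bound. The total failure probability is at most $4\delta/8+2e^{-k/8}+7se^{-k}\le\delta$. □

### B. Proofs of theorems and lemmas

**Proof of Lemma 6.** Process the nodes from the leaves upwards. On the pairs with $\mathrm{lca}(z)=A$, put $\nu'=\varphi_A\nu$. Here $\varphi_A$ is the largest number in $[0,1]$ for which $\nu'(A^{[2]})\le\omega(A^{[2]})$. The value $0$ is admissible because the inequality holds for the children of $A$.

Call $A$ tight if equality holds. Singletons are tight, and so is every node with $\varphi_A<1$. The maximal tight nodes thus form a pruning $C$ that contains the support of $\nu''=\nu-\nu'$ and has $\nu'(C)=\omega(C)$. For this pruning, $\nu(C)-\omega(C)=\nu''(X^{[2]})$. For any pruning, $\nu(C)-\omega(C)\le\nu''(C)\le\nu''(X^{[2]})$. □

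**Proof of Lemma 7.** The expected fraction of $K\cap C^*$ outside $Q$ is at most $\eta\delta/8$. By Markov's inequality, this fraction is at most $\eta$ with probability at least $1-\delta/8$. This step needs no independence between collisions.

On this event, $|K\cap Q\cap C^*|\ge(1-\eta)\beta|K|$, which gives the first claim. Also $u:=1-P^+(K\cap Q)\le\alpha+\eta$. Write $P^+=(1-u)P+uP'$ for a distribution $P'$. Then
$$L(C)=\mu-f(C)-\mu\big[(\alpha-u)P(C)+uP'(C)\big].$$
Between any two clusterings, the bracket changes by at most $|\alpha-u|+u\le\alpha+2\eta$. □

**Proof of Lemma 9.** Order the pairs so that each member of $\mathcal S$ is a prefix. Since $e^v-1-v\le v^2$ for $|v|\le1$,
$$\mathbf E\exp\big(\pm\theta(w(z)N_z-\nu(z))\big)\le\exp\big(\theta^2w(z)\nu(z)\big).$$
Hence, for either sign, $\exp\big(\pm\theta(\hat\nu(S)-\nu(S))-\theta^2\sum_{z\in S}w(z)\nu(z)\big)$ is a nonnegative supermartingale over the prefixes $S$, with initial value $1$. Thm. 17 gives the tail bound. Integrating it gives $\mathbf Ee^{\theta\Delta/2}\le1+\int_0^\infty\theta e^{-\theta t/2}\,dt=3$. □

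**Proof of Lemma 10.** For each segment, apply Lemma 9 to the chain $\{A^{[2]}:A\in\sigma\}$ with $\theta=m\eta/p_\sigma\le m$. Call the resulting variable $\Delta_\sigma$. For $A\in\sigma$,
$$|\hat\nu(A^{[2]})-\nu(A^{[2]})|\le\frac\eta{p_\sigma}\,2p(A)^2+\Delta_\sigma\le2p(A)\Big(\eta+\frac{\Delta_\sigma}{p_\sigma}\Big).$$
The clusters of a pruning are disjoint. So its heavy clusters contribute total error at most $2\eta+2W$, where
$$W=\frac1n\sum_{x\in X}\ \max_{\sigma:\,x\in\mathrm{top}(\sigma)}\frac{\Delta_\sigma}{p_\sigma}.$$
Each maximum has at most $J$ terms. Jensen's inequality and Lemma 9 give $\mathbf Ee^{m\eta W/2}\le3J$. Therefore $\mathbf P[W>\eta]\le3Je^{-k/2}$.

The light clusters contribute error at most $\hat\nu(B)+\nu(B)$. The hypothesis gives $\nu(B)\le2\eta$. By (2), this error is at most $6\eta$ except with probability $2e^{-k}$. The total error is at most $10\eta$. □

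**Proof of Lemma 11.** Apply Lemma 9 to each chain with $\theta=m/2$. Every union $S$ then has error at most $\nu(S)/2+\sum_\sigma\Delta_\sigma$. The sets $Z_\sigma$ are disjoint, so the variables $\Delta_\sigma$ are independent. There are at most $4/\eta$ of them. Since $k\ge36$,
$$\mathbf P\Big[\sum_\sigma\Delta_\sigma>\eta\Big]\le3^{4/\eta}e^{-m\eta/4}=\exp\Big(-\frac{k/4-4\ln3}\eta\Big)\le e^{-k/8}.\qquad\square$$

In both lower bounds, $K$ is a set of disjoint pairs. Give these pairs distance $\lambda$ and all other pairs distance $2\lambda$. This is a metric. Every target will also consist of disjoint pairs, so it is a clustering with $U(C^*)\le1/(n-1)$.

**Proof of Thm. 14.** Let $r=\lfloor\alpha h\rfloor$. Let $K$ consist of $h-r$ pairs, all positive. The remaining records form four sets $V_1,V_1',V_2,V_2'$, each of size $r$. Let $\mathcal F=\{C_1,C_2\}$, where $C_i=K\cup(V_i\cup V_i')^{[2]}$.

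Choose $i\in\{1,2\}$ uniformly. Let $C^*$ consist of $K$ and a uniformly random perfect matching between $V_i$ and $V_i'$. The metric is $(\alpha,1)$-informative. The two candidates have the same number of pairs, and $C_i$ has $r$ more positive ones. So the other candidate has excess loss at least $\mu r/h\ge\mu(\alpha-1/h)$.

Fix the coins of the algorithm, and consider the run in which all queries outside $K$ are answered negatively. This run asks at most $r/3$ fixed pairs and returns a fixed $C_j$. With probability $1/2$ we have $i\ne j$. Given this, each queried pair lies in the random matching with probability at most $1/r$. Thus the actual run equals this run, and errs, with probability at least $\frac12\cdot\frac23$. Averaging over the coins and the targets finishes the proof. □

**Proof of Thm. 15.** We prove (a) and (b) for all $\delta\le1/8$. A sum of boundedly many terms is within a constant factor of its largest term, so we treat each term separately. We fix all parameters, including $q$, and let $n\to\infty$. We may assume that no pair is queried twice, and that the algorithm stops after $q$ queries on every target.

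*Part (a).* Let $t=16\epsilon$ and $r\ge1$. Divide $K$ into $2r$ batches $E_{i,\pm}$ of equal size tending to infinity. Leave at least $9/10$ of the records outside all pairs of $K$, and call these records unused. For $v\in\{\pm\}^r$, let $C_v=\bigcup_iE_{i,v_i}$.

Choose $\chi\in\{\pm\}^r$ uniformly. Independently, make each pair of $E_{i,\chi_i}$ positive with probability $2\beta(1+t)$, and each other pair of $K$ positive with probability $2\beta(1-t)$. By the law of large numbers, with probability $1-o(1)$ the metric is $(0,\beta)$-informative and, for all $v$,
$$L(C_v)=\frac{1-t}4+\frac t{2r}\,\mathrm{Ham}(v,\chi)+o(1),$$
where $\mathrm{Ham}$ is the Hamming distance. On the class $\{C_v\}$, a successful run therefore returns $C_{\hat v}$ with $\mathrm{Ham}(\hat v,\chi)/r\le1/8+o(1)$. Hence $\mathbf E\,\mathrm{Ham}(\hat v,\chi)/r\le1/4+o(1)$.

Let $\mathbf P_\chi$ be the law of the transcript, and let $\chi^i$ be $\chi$ with coordinate $i$ flipped. Only queries in $E_{i,\pm}$ contribute to $\mathrm{KL}(\mathbf P_\chi\|\mathbf P_{\chi^i})$. By Thm. 18(i), each contributes at most $(4\beta t)^2/(\beta/2)=32\beta t^2$. The chain rule gives $\sum_i\mathrm{KL}(\mathbf P_\chi\|\mathbf P_{\chi^i})\le32\beta t^2q$. Apply Thm. 18(ii) to the event $\hat v_i\ne\chi_i$ and average over $i$ and $\chi$. By concavity of the square root,
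$$\mathbf E\,\mathrm{Ham}(\hat v,\chi)/r\ge\tfrac12\Big(1-\sqrt{16\beta t^2q/r}\Big).$$
Thus $q\ge r/(64\beta t^2)$. The class has $2^r$ members, so the choice $r=D$ gives the term $D$.

For $r=1$, each value of $\chi$ is misidentified with probability at most $\delta+o(1)$. Thm. 18(ii) gives $2\delta\ge\frac12e^{-32\beta t^2q}$. This is the term $\log(1/\delta)$.

For $s\ge2$, take $r=\lfloor\log_2s\rfloor$. Build a binary tree $T_v$ by merging the clusters of $C_v$ one at a time into a growing node, starting with the unused records. Then $C_v$ is a pruning of $T_v$. A pruning that joins all the unused records has loss at least $0.405-o(1)>1/4+\epsilon$. In any other pruning of $T_v$, all positive pairs belong to $C_v$, so its loss is at least $L(C_v)-o(1)$. A successful run on these trees thus yields a vector $\hat v$ as before, and the same bound gives the term $\log s$.

*Part (b).* It remains to obtain the term $\Lambda$. Let $t=8\epsilon$ and $H=\lfloor\log_2\frac1{6t}\rfloor$. Let $\mathcal F$ consist of the prunings of the complete binary tree, and let $\mathcal V$ be its set of nodes at depths $1,\dots,H$. Mark each $A\in\mathcal V$ independently with probability $b=2/H$. Let $\chi_A$ indicate a mark, and put $\chi_X=0$.

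Let $M\to\infty$. For $A\in\mathcal V$ with $p=p(A)$, define
$$n_A=\Big\lceil\frac M{8\beta}\Big(p^2+\frac pH\Big)\Big\rceil,\qquad\pi_A=\frac{Mp^2}{3n_A}\le\frac13.$$
The set $K$ consists of the following pairs, whose labels are independent given the marks.

- For each $A\in\mathcal V$, an *inner batch* of $n_A$ pairs with lca $A$. Each is positive with probability $\pi_A(1+3t\chi_A/p)$.
- For each $A\in\mathcal V$, an *outer batch* of $n_A$ pairs whose lca is the parent of $A$. Each is positive with probability $\pi_A(1-3t\chi_A/p)$.
- Pairs that are always positive: $\lceil M/3\rceil$ with lca $X$, and $\lceil\frac23 4^{-H}M\rceil$ with lca $A$ for each $A$ of depth $H$.

The probabilities are valid because $3t/p\le1/2$. The pairs can be chosen disjoint if $n$ is a power of two with $n\ge2^{H+2}|K|$. Since $\sum_{\mathcal V}(p^2+p/H)\le2$, we have $|K|\le M/(2\beta)+M+O(1)$.

We claim that, given the marks, a node $A$ of depth at most $H$ contains $M(p^2+tp\chi_A)+O(1)$ positive pairs in expectation. Its inner batch contributes $M(p^2/3+tp\chi_A)$. At the root, the always-positive pairs play this role. At depth $H$, the always-positive pairs supply the remaining $2Mp^2/3$. At smaller depths, by induction, each child together with its outer batch supplies $M(p^2/4+p^2/12)$, because the two terms involving its mark cancel. This proves the claim.

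Hence, with probability $1-o(1)$, the metric is $(0,\beta)$-informative and all these nodes satisfy
$$P^+(A^{[2]})=p^2+tp\chi_A+o(1),\qquad P^-(A^{[2]})=p^2+o(1).$$
Deeper nodes contain no positive pairs.

Let $G(C)$ be the fraction of records whose cluster in the pruning $C$ is a marked node. Then $L(C)\ge\frac12-\frac t2G(C)-o(1)$. Equality holds for the pruning into maximal marked nodes and singletons. Its value $G^*$ satisfies $\mathbf EG^*=1-(1-b)^H\ge1-e^{-2}$. A successful run has $G^*-G(\hat C)\le1/4+o(1)$. For large $M$ it follows that
$$\mathbf E\,G(\hat C)\ge1-e^{-2}-\tfrac14-\tfrac18-o(1)\ge0.4. \tag{13}$$

For the opposite bound, fix the coins of the algorithm, which fixes its queries. Let $q_A$ be the number of queries in the two batches of $A$. Let $\kappa_A$ be the KL divergence of the law of the answers given $\chi_A=1$ from their law given $\chi_A=0$. All answers outside these batches are independent of $\chi_A$ and of the answers inside them. By Thm. 18(i),
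$$\kappa_A\le q_A\,\frac{\pi_A(3t/p)^2}{1-\pi_A}\le\frac{36\beta Ht^2q_A}{p}.$$
Let $\mathcal E_A$ be the event that $A$ is a cluster of $\hat C$. Apply Thm. 18(iii) to the function $\ln(1/b)\mathbf 1_{\mathcal E_A}$, use $\ln(1+v)\le v$, and multiply by $b$. This gives
$$\ln(1/b)\,\mathbf P[\mathcal E_A,\ \chi_A=1]\le b\kappa_A+(1-b)\,\mathbf P[\mathcal E_A\mid\chi_A=0]\le b\kappa_A+\mathbf P[\mathcal E_A].$$
Multiply by $p(A)$ and sum over $\mathcal V$. The clusters of $\hat C$ are disjoint, so
$$\ln(H/2)\,\mathbf E\,G(\hat C)\le72\beta t^2q+1.$$
Average over the coins and compare with (13). We get $q\ge(0.4\ln(H/2)-1)/(72\beta t^2)$, which is $\Omega(\Lambda/(\beta\epsilon^2))$ for small $\epsilon$.

*Part (c).* It suffices to take $\beta=1/8$, since such instances are also informative for smaller $\beta$. As $\alpha=0$, a uniform pair of $K$ conditioned on being positive has law $P^+$. By the Chernoff bound, $O(m+\log(1/\delta))$ non-adaptive uniform queries from $K$ and from $X^{[2]}$ supply both samples, except with probability $\delta$. Part (b), with failure probability $2\delta$, gives $m+\log(1/\delta)=\Omega((D'+\Lambda)/\epsilon^2)$. For small $\epsilon$, this implies the claim. □

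### C. Technical lemmas and theorems

**Theorem 16** (Uniform convergence [14])**.** *Let a class of sets have VC dimension $D$. For an absolute constant $a$, given at least $a(D+\log(2/\delta))/\eta^2$ independent draws from a distribution, with probability at least $1-\delta$ the empirical frequency of every set in the class is within $\eta$ of its probability.*

**Theorem 17** (Ville's inequality [17])**.** *If $(M_i)$ is a nonnegative supermartingale with $M_0=1$, then $\mathbf P[\max_iM_i\ge u]\le1/u$ for all $u>0$.*

**Theorem 18** (Information inequalities [15], [16])**.** *Let $\mathbf P$ and $\mathbf P'$ be probability measures on the same space.*

*(i) For $u\in[0,1]$ and $v\in(0,1)$, $\mathrm{KL}(\mathrm{Ber}(u)\|\mathrm{Ber}(v))\le(u-v)^2/(v(1-v))$.*

*(ii) (Pinsker; Bretagnolle–Huber.) For every event $\mathcal E$,*
$$\mathbf P[\mathcal E]+\mathbf P'[\mathcal E^c]\ge\max\Big\{1-\sqrt{\mathrm{KL}(\mathbf P\|\mathbf P')/2},\ \tfrac12e^{-\mathrm{KL}(\mathbf P\|\mathbf P')}\Big\}.$$

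*(iii) (Donsker–Varadhan.) For every bounded function $g$, $\mathbf E_{\mathbf P}\,g\le\mathrm{KL}(\mathbf P\|\mathbf P')+\ln\mathbf E_{\mathbf P'}e^g$.*
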